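\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sd}{\mathsf{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}

\title{The Symmetry Distance between Power Spectrum Signatures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The power spectrum signature attaches to each vertex of a graph a probability measure on the Laplacian spectrum. Vertices related by an approximate symmetry are known to have close signatures. We ask for the converse, and for the distance between signatures that measures approximate symmetry. We show that the least commutator norm of the Laplacian with an orthogonal matrix carrying one vertex to another is given, up to the sharp factor $\pi/2$, by a transport problem over signed couplings of the two signatures. When one signature is regular, we evaluate this quantity up to constants from Poisson integrals, which gives a converse to the resolvent estimate. We also prove that if two signatures are at $p$-Wasserstein distance $\delta$, with $1\le p\le2$, then a perturbation of norm $O(\delta^{p/(p+2)})$ creates an exact orthogonal symmetry exchanging the vertices. This exponent is optimal. No constant depends on the size of the graph or on its eigenvalue gaps.
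\end{abstract}

\maketitle

{\small{\it Keywords:} Power spectrum, Graph Laplacian, Cospectral vertices, Approximate symmetry, Signed couplings, Wasserstein distance}

\section{Introduction}

A common use of a point signature is to find repeated structure in a graph or a point cloud. One computes a descriptor at every point, clusters the descriptors, and reads each cluster as a set of points that play the same role. Two properties are needed for this reading. Points that are nearly symmetric should receive close descriptors, and points with close descriptors should be nearly symmetric. Stability theorems provide only the first.

In~\cite{YY}, Yacoubou Djima and Yim propose as a descriptor the power spectrum signature $\mu_f^H$, the spectral measure of a symmetric $n\times n$ matrix $H$ at a unit signal $f$. They prove that $W_1(\mu_f^H,\mu_f^{H'})\le n\|H-H'\|$, and deduce that a permutation which almost commutes with $H$ almost preserves the vertex signatures~\cite[Theorem 3.1, Remark 3.2]{YY}. Their experiments run in the other direction, detecting symmetries by clustering signatures in the distance $W_2$. This suggests a question: \emph{how much symmetry do two close signatures force, and which distance between signatures measures it?}

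The answer cannot be phrased in terms of permutations. All vertices of a strongly regular graph share one signature, even when the graph has no nontrivial automorphism. For equal signatures the right notion is known. Such vertices are called cospectral, and Godsil and Smith~\cite{GS} show that they are the pairs exchanged by an \emph{orthogonal} matrix commuting with $H$. In network science they appear as latently symmetric vertices~\cite{SW,KSSW}. These arguments treat one eigenspace at a time, whereas close signatures may have disjoint supports. We know of no earlier estimate for the approximate problem that is uniform in $n$ and in the eigenvalue gaps.

\subsection{Contribution and Organization}

In Section~\ref{sec:def}, we define the symmetry defect of two signals and two quantities that depend only on their signatures. One is the largest metric $\sd$ for which the signature is $1$-Lipschitz in the matrix. The other is the value $\sT$ of a convex transport problem.

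In Section~\ref{sec:main}, we prove that all three agree up to a factor $\pi/2$, and that this factor is sharp (Theorem~\ref{thm:main}). In Section~\ref{sec:formula}, we give an explicit formula for them, up to constants, when one of the two signatures is regular (Theorem~\ref{thm:formula}). In Section~\ref{sec:exact}, we show that close signatures force an exact symmetry of a nearby matrix, with the optimal exponents $1/3$ for $W_1$ and $1/2$ for $W_2$ (Theorem~\ref{thm:exact}). Section~\ref{sec:app} contains two applications. The Frobenius version of the defect is estimated by one linear solve, and vertices whose return probabilities agree for $2r$ steps have defect at most $\pi/(2r)$.

\section{The Symmetry Distance}\label{sec:def}

\subsection{Preliminaries and Notation}

Matrices and signals are real, and $\|\cdot\|$ is the Euclidean norm or the operator norm. We write $[A,B]=AB-BA$. For a symmetric matrix $H=\sum_\lambda\lambda P_\lambda$ with eigenprojections $P_\lambda$, the \emph{power spectrum} of a unit vector $f$ is
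\[
\mu_f^H=\sum_\lambda\|P_\lambda f\|^2\,\delta_\lambda .
\]
The signature of a vertex $x$ of a weighted graph is obtained by taking $f$ to be the indicator $e_x$ and $H$ to be the normalized Laplacian $L$, whose spectrum lies in $[0,2]$.

Unless stated otherwise, $\mu$ and $\nu$ are finitely supported probability measures on $\R$, and $\mu(s)$ is the mass at $s$. The $p$-Wasserstein distance is $W_p$, for $1\le p\le\infty$.

\begin{fact}[{\cite[Lemma 11.1]{GS}}]\label{fact:GS}
Let $f,g$ be orthonormal. Then $\mu_f^H=\mu_g^H$ if and only if there is a symmetric orthogonal matrix $Q$ with $Qf=g$ and $QH=HQ$.
\end{fact}

This is stated in~\cite{GS} for adjacency matrices, but the proof is general. The two measures agree exactly when $f+g$ and $f-g$ generate orthogonal $H$-invariant subspaces, and $Q$ is the reflection that negates the second one.

\subsection{Definitions \& Properties}

\begin{definition}[\emph{Symmetry defect and symmetry distance}]
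The \emph{symmetry defect} of two unit vectors is
\[
\sS_H(f,g)=\min\{\|[H,U]\| : U\text{ orthogonal},\ Uf=g\}.
\]
The \emph{symmetry distance} between two measures is
\[
\sd(\mu,\nu)=\inf\{\|H-H'\| : \mu_f^H=\mu,\ \mu_f^{H'}=\nu\},
\]
where $f,H,H'$ range over all finite dimensions.
\end{definition}

Thus $\sd$ dominates every distance between signatures that is stable with constant one in all dimensions.

\begin{definition}[\emph{Signed transport cost}]
A \emph{signed coupling} of $\mu$ and $\nu$ is a real matrix $\gamma$, indexed by $\supp\mu\times\supp\nu$, with row sums $\mu$ and column sums $\nu$. We set
\[
M_\gamma(s,t)=\frac{(t-s)\,\gamma(s,t)}{\sqrt{\mu(s)\nu(t)}},\qquad
\sT(\mu,\nu)=\min_\gamma\|M_\gamma\|.
\]
\end{definition}

Since $M_\gamma$ ranges over an affine space, the minimum is attained and is the value of a semidefinite program.

\begin{example}\label{ex:dirac}
If $\mu=\delta_a$, there is only one signed coupling, and $\sT(\delta_a,\nu)=W_2(\delta_a,\nu)$.
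\end{example}

Our explicit formula will use the Poisson integral. For $a\in\R$ and $y>0$, put
\begin{equation}\label{eq:theta}
k_{a,y}(t)=\frac{y}{(t-a)^2+y^2},\qquad u_\mu(a,y)=\int k_{a,y}\,d\mu,\qquad
\Theta(\mu,\nu)=\sup_{a,y}\ y\left|\log\frac{u_\mu(a,y)}{u_\nu(a,y)}\right|.
\end{equation}
For a vertex signature, $u_\mu(a,y)$ is the imaginary part of a diagonal entry of $(L-a-iy)^{-1}$. The quantity $\Theta$ is defined for arbitrary probability measures and satisfies the triangle inequality. Also $\Theta\le W_\infty$, because $|\partial_t\log k_{a,y}|\le1/y$.

\begin{proposition}\label{prop:basic}
The function $\sd$ is a metric, and $\Theta\le\sT\le\sd\le W_\infty$. Moreover,
\begin{equation}\label{eq:inf}
\sd(\mu,\nu)=\inf\{\sS_H(f,g):\mu_f^H=\mu,\ \mu_g^H=\nu\}.
\end{equation}
\end{proposition}

\begin{proof}
Let $r(t)=(t-a-iy)^{-1}$, so that $\operatorname{Im}r=y|r|^2=k_{a,y}$. For any signed coupling,
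\[
\Big|\int r\,d(\mu-\nu)\Big|=\Big|\sum_{s,t}(t-s)\gamma(s,t)r(s)r(t)\Big|
\le\|M_\gamma\|\,\|r\|_{L^2(\mu)}\|r\|_{L^2(\nu)}.
\]
Hence $y|u_\mu-u_\nu|\le\sT\sqrt{u_\mu u_\nu}$. Since $|\log(u/v)|\le|u-v|/\sqrt{uv}$, we get $\Theta\le\sT$.

Suppose $\mu=\mu_f^H$ and $\nu=\mu_f^{H'}$, and let $P_s,P'_t$ be the eigenprojections. Then $\gamma(s,t)=\langle P_sf,P'_tf\rangle$ is a signed coupling, and $(t-s)\gamma(s,t)=\langle P_sf,(H'-H)P'_tf\rangle$. So $M_\gamma$ is the matrix of $H'-H$ between two orthonormal systems, which gives $\sT\le\sd$. For $\sd\le W_\infty$, take an optimal nonnegative coupling $\gamma$, let $H$ and $H'$ be multiplication by $s$ and $t$ on $L^2(\gamma)$, and let $f=1$.

If $\sT=0$, some signed coupling is diagonal, so $\mu=\nu$. For the triangle inequality, take pairs $(H_1,H_2)$ and $(H_2',H_3)$ realizing $(\mu_1,\mu_2)$ and $(\mu_2,\mu_3)$. The cyclic subspace of the signal gives decompositions $H_2=X\oplus R$ and $H_2'=X\oplus R'$, where $X$ is multiplication by $t$ on $L^2(\mu_2)$ and the signal is $1$. After reordering summands, $X\oplus R\oplus R'$ is at distance $\|H_1-H_2\|$ from $H_1\oplus R'$ and at distance $\|H_2'-H_3\|$ from $H_3\oplus R$. These last two matrices realize $(\mu_1,\mu_3)$.

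Finally, if $Uf=g$, then $H'=U^THU$ satisfies $\mu_f^{H'}=\mu_g^H$ and $\|H-H'\|=\|[H,U]\|$. Conversely, given $H,H',f$, the swap of the two summands of $H\oplus H'$ sends $f\oplus0$ to $0\oplus f$ and has commutator norm $\|H-H'\|$. This proves~\eqref{eq:inf}.
\end{proof}

\subsection{Connections to other distances and perturbation results}

\subsubsection{Wasserstein distances} By Kantorovich duality, bounding $W_1$ by $\|H-H'\|$ amounts to bounding Lipschitz functions of matrices. Known estimates therefore replace the factor $n$ of~\cite{YY} by $O(\log n)$; see~\cite{AP11}. Our concern is the reverse direction. Examples~\ref{ex:dirac} and~\ref{ex:blowup} show that $\sd$ is not equivalent to any $W_p$: the first excludes $p=\infty$, and the second excludes $p<\infty$.

\subsubsection{Quantum states} The coupling $\langle P_sf,P'_tf\rangle$ is the Margenau--Hill quasiprobability~\cite{MH}. If one requires $[H,U]=0$ and minimizes $\|Uf-g\|$, the answer is the Hellinger distance between the power spectra, attained by the eigenstate alignment of Chiribella and Yang~\cite{CY}. We use this alignment in two proofs. The Hellinger distance itself is not stable, since an arbitrarily small shift of $H$ makes it maximal.

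\subsubsection{Almost commuting matrices} Kachkovskiy and Safarov~\cite{KS} prove that Hermitian contractions with commutator norm $\eps$ are within $O(\sqrt\eps)$ of a commuting pair. Theorem~\ref{thm:exact} has a similar form. Its hypothesis involves only two scalar measures, however, and its symmetry must exchange two prescribed vectors exactly.

\section{Approximate Symmetries from Signatures}\label{sec:main}

The defect $\sS_H(f,g)$ is a nonconvex minimum involving the whole matrix $H$. Our first result shows that the two signatures determine it up to a small factor.

\begin{theorem}\label{thm:main}
Let $H$ be symmetric, let $f,g$ be unit vectors, and put $\mu=\mu_f^H$ and $\nu=\mu_g^H$. Then
\begin{equation}\label{eq:main}
\sT(\mu,\nu)\le\sd(\mu,\nu)\le\sS_H(f,g)\le\frac\pi2\,\sT(\mu,\nu).
\end{equation}
The constant is sharp: the supremum of $\sd(\mu,\nu)/\sT(\mu,\nu)$ over $\mu\ne\nu$ equals $\pi/2$.
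\end{theorem}

\begin{remark}
No function of the signatures equals the defect exactly. Let $H=\diag(0,1,2)$ in a basis $e_0,e_1,e_2$, with $f=(e_0+e_1)/\sqrt2$ and $g=(e_1+e_2)/\sqrt2$. Suppose $Uf=g$ and $\Delta=U^THU-H$ has norm at most $1$. Since $\langle\Delta f,f\rangle=1$, we have $\Delta f=f$, that is, $UHf=Hg-g$. This forces $Ue_1=e_2$, $Ue_0=e_1$ and $Ue_2=\pm e_0$, so $\Delta e_2=-2e_2$, a contradiction. Hence $\sS_H(f,g)>1$. Yet the same signatures occur with defect $1$ in the two summands of $\diag(0,1)\oplus\diag(1,2)$.
\end{remark}

\subsection{From a signed coupling to a rotation}

The normalized coupling $\gamma(s,t)/\sqrt{\mu(s)\nu(t)}$ maps $\sqrt\nu$ to $\sqrt\mu$, but it need not be orthogonal, and we have no bound on its norm. We use it to build a skew-symmetric velocity field along the segment from $\mu$ to $\nu$.

\begin{lemma}\label{lem:flow}
In the setting of Theorem~\ref{thm:main}, let $\gamma$ be a signed coupling. There is an orthogonal $U$ with $Uf=g$ such that
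\[
\|[H,U]\|\le\frac\pi2\|M_\gamma\|\qquad\text{and}\qquad\|[H,U]\|_F\le\frac{\pi}{\sqrt2}\|M_\gamma\|_F,
\]
where $\|\cdot\|_F$ is the Frobenius norm.
\end{lemma}

\begin{proof}
Let $\Lambda=\supp\mu\cup\supp\nu$, and choose a unit eigenvector $\phi_\lambda$ for each $\lambda\in\Lambda$. Orthogonal maps commuting with $H$ carry $f$ to $\sum\sqrt{\mu(\lambda)}\phi_\lambda$ and $g$ to $\sum\sqrt{\nu(\lambda)}\phi_\lambda$. We let $U$ act as the identity on the orthogonal complement of the $\phi_\lambda$. It therefore suffices to treat $H=\diag(\lambda)$ on $\R^\Lambda$, with $f=\sqrt\mu$ and $g=\sqrt\nu$.

Put $G(s,t)=\gamma(s,t)/\sqrt{\mu(s)\nu(t)}$, and extend $G$ and $M=M_\gamma$ by zero to $\Lambda\times\Lambda$. Then
\[
G\sqrt\nu=\sqrt\mu,\qquad G^T\sqrt\mu=\sqrt\nu,\qquad[H,G]=-M,\qquad[H,G^T]=M^T.
\]
For $0<\theta<\pi/2$, define a vector and two diagonal matrices by the entrywise formulas
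\[
v_\theta=\sqrt{\mu\cos^2\theta+\nu\sin^2\theta},\qquad
a_\theta=\diag\frac{\sqrt\mu\cos\theta}{v_\theta},\qquad
b_\theta=\diag\frac{\sqrt\nu\sin\theta}{v_\theta}.
\]
These extend continuously to $[0,\pi/2]$, and $a_\theta^2+b_\theta^2=I$. The matrix $A_\theta=b_\theta G^Ta_\theta-a_\theta Gb_\theta$ is skew-symmetric, and
\[
A_\theta v_\theta=\cos\theta\;b_\theta\sqrt\nu-\sin\theta\;a_\theta\sqrt\mu
=\frac{(\nu-\mu)\sin\theta\cos\theta}{v_\theta}=\frac{dv_\theta}{d\theta}.
\]
The solution of $U_\theta'=A_\theta U_\theta$ with $U_0=I$ is therefore orthogonal and satisfies $U_\theta f=v_\theta$. Take $U=U_{\pi/2}$, so that $Uf=g$.

Let $E_\theta$ be the isometry $u\mapsto(a_\theta u,b_\theta u)$. Since $a_\theta$ and $b_\theta$ commute with $H$,
\[
[H,A_\theta]=b_\theta M^Ta_\theta+a_\theta Mb_\theta
=E_\theta^T\begin{pmatrix}0&M\\M^T&0\end{pmatrix}E_\theta .
\]
This matrix has operator norm at most $\|M\|$ and Frobenius norm at most $\sqrt2\|M\|_F$. Both claims follow by integrating $(U_\theta^THU_\theta)'=U_\theta^T[H,A_\theta]U_\theta$ over $[0,\pi/2]$.
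\end{proof}

\subsection{Sharpness of the constant}

The extremal example uses the triangular wave, which is also extremal in Bohr's inequality. The same constant $\pi/2$ appears in the perturbation of spectral subspaces~\cite{BDM}.

\begin{lemma}\label{lem:sharp}
There are measures $\mu_N,\nu_N$ with $\sd(\mu_N,\nu_N)\ge1$ and $\limsup_N\sT(\mu_N,\nu_N)\le2/\pi$.
\end{lemma}

\begin{proof}
Let $\tau$ be $2\pi$-periodic, with $\tau(\xi)=1-2|\xi|/\pi$ on $[-\pi,\pi]$. Its Fourier coefficient $\hat\tau(k)$ equals $4/(\pi k)^2$ for odd $k$ and $0$ for even $k$. Let $G_N=(\hat\tau(s-t))$, where $s$ runs over the even and $t$ over the odd integers in $[1,2N]$. The $2N\times2N$ Toeplitz matrix of $\tau$ has $G_N$ and $G_N^T$ as its only nonzero blocks, so $\|G_N\|\to\|\tau\|_\infty=1$. Similarly, the matrix $((t-s)\hat\tau(s-t))$ has norm at most $\|\tau'\|_\infty=2/\pi$.

The entries of $G_N$ are positive, so its top left and right singular vectors can be written as $\sqrt{\mu_N}$ and $\sqrt{\nu_N}$ for probability measures $\mu_N,\nu_N$. Then $\gamma(s,t)=\sqrt{\mu_N(s)\nu_N(t)}\,G_N(s,t)/\|G_N\|$ is a coupling, and $\|M_\gamma\|\le2/(\pi\|G_N\|)$.

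Now suppose $\mu_f^H=\mu_N$ and $\mu_f^{H'}=\nu_N$. Then $e^{i\pi H}f=f$ and $e^{i\pi H'}f=-f$. The curve $e^{-i\xi H}e^{i\xi H'}f$, for $0\le\xi\le\pi$, joins $f$ to $-f$ on the unit sphere of $\mathbb C^n$. Its length is at least $\pi$ and its speed is at most $\|H-H'\|$. Hence $\|H-H'\|\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first two inequalities are in Proposition~\ref{prop:basic}, and the third follows from Lemma~\ref{lem:flow}. Lemma~\ref{lem:sharp} gives sharpness.
\end{proof}

\section{An Explicit Formula for Regular Signatures}\label{sec:formula}

The bound $\Theta\le\sd$ is essentially the resolvent identity followed by the Cauchy--Schwarz inequality. We now show that, for a large class of signatures, it is the only obstruction to turning one signature into another by a small perturbation.

\begin{definition}
A probability measure $\mu$ on a compact interval $J$ is \emph{$\kappa$-regular above scale $\eta>0$} if
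\begin{equation}\label{eq:reg}
y\,u_\mu(a,y)\le\kappa\,\mu([a-y,a+y])\qquad\text{for all }a\in J,\ y\ge\eta .
\end{equation}
\end{definition}

\begin{theorem}\label{thm:formula}
Let $\mu$ and $\nu$ be supported in $J$, and suppose $\mu$ is $\kappa$-regular above scale $\eta$. Then
\[
\Theta(\mu,\nu)\le\sd(\mu,\nu)\le C_\kappa\big(\Theta(\mu,\nu)+\eta\big),
\]
where $C_\kappa$ depends only on $\kappa$.
\end{theorem}

No regularity is required of $\nu$. By Theorem~\ref{thm:main}, the same bounds hold for the symmetry defect of any two signals with these signatures.

\begin{remark}\label{rmk:reg}
Let $\mu_0$ have density comparable to $t^\alpha(1-t)^\beta$ on $[0,1]$, with $-1<\alpha,\beta<1$. Up to an affine change of variable, this covers the uniform, arcsine, semicircle and Kesten--McKay laws. Dilating an interval centered in $[0,1]$ by $2^j$ multiplies its mass by at most $C2^{j\max(1,1+\alpha,1+\beta)}$. The exponent is less than $2$, so summing over dyadic annuli gives~\eqref{eq:reg} for all $y>0$. Any $\mu$ on $[0,1]$ with $W_\infty(\mu,\mu_0)\le\eta/2$ is then regular above scale $\eta$, with a constant depending only on $\mu_0$. Example~\ref{ex:critical} shows that the conclusion of the theorem fails at $\alpha=1$.
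\end{remark}

The proof builds a signed coupling one dyadic scale at a time. Each scale has cost $O(\Theta+\eta)$, and vanishing moments make the scales almost orthogonal, so their costs do not add up. This use of the Cotlar--Stein lemma is standard for singular integrals~\cite[Chapter VII]{Stein}. The closest earlier result we know is Peller's description of trace class Hankel operators~\cite[Chapter 6]{Peller}, which corresponds by duality to linearizing the problem at Lebesgue measure.

\subsection{A multiscale signed coupling}\label{subsec:multi}

After an affine change of variable, $J=[0,1]$. Put
\[
\eps=\Theta(\mu,\nu)+\eta,\qquad\sigma=\nu-\mu,\qquad V(a,h)=\mu([a-h,a+h]).
\]
In this subsection and in Appendix~\ref{app}, the constants in $\lesssim$ and $\asymp$ depend only on $\kappa$. For $a\in J$ and $h\ge\eps$, condition~\eqref{eq:reg} gives $V(a,h)>0$ and
\begin{equation}\label{eq:doubling}
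V(a,2h)\le5h\,u_\mu(a,h)\le5\kappa V(a,h).
\end{equation}
Thus $V(a,h)\asymp V(a',h')$ whenever $a,a'\in J$, $h,h'\ge\eps$, $h\asymp h'$ and $|a-a'|\lesssim h$.

Fix a smooth function $w$ that is positive on $(-1,1)$, vanishes elsewhere, and satisfies $\sum_{m\in\mathbb Z}w(t-m)=1$. Let $h_j=2^{-j}$. A \emph{node} of level $j\ge0$ is a pair $\alpha=(j,a)$ with $a\in h_j\mathbb Z\cap J$. We write
\[
w_\alpha(t)=w\Big(\frac{t-a}{h_j}\Big),\qquad V_\alpha=V(a,h_j),\qquad\|q\|_\alpha=\max_{|t-a|\le h_j}|q(t)|.
\]
At each level, the functions $w_\alpha$ sum to $1$ on $J$. By a quadratic we mean a polynomial of degree at most two.

\begin{lemma}\label{lem:match}
There is an absolute constant $K_0\ge1$ such that the following holds for nodes $\alpha$ of level $j$ with $h_j\ge K_0\eps$. Every quadratic $q$ satisfies
\begin{equation}\label{eq:poly}
\int q^2w_\alpha\,d\mu\gtrsim V_\alpha\|q\|_\alpha^2 .
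\end{equation}
For each signed measure $\rho$ on $J$, there is a unique quadratic $q$ such that $qw_\alpha\mu$ and $\rho$ have the same moments of orders $0,1,2$; we write $\Pi_\alpha\rho=qw_\alpha$. If $\rho=w_\alpha\sigma$, or $\rho=w_\alpha w_\beta\sigma$ with $\beta$ of level $j-1$, then $\|q\|_\alpha\lesssim\eps/h_j$.
\end{lemma}

\begin{proof}
The interval $J\cap[a-h_j/2,a+h_j/2]$ has length at least $h_j/2$. By equivalence of norms on quadratics, there is an absolute $c\in(0,1/4)$ such that $|q|\ge c\|q\|_\alpha$ within distance $ch_j$ of some point of this interval. There $w_\alpha\gtrsim1$. Taking $K_0=1/c$, we obtain~\eqref{eq:poly} from~\eqref{eq:doubling}.

In particular, the inner product of $L^2(w_\alpha\mu)$ is nondegenerate on quadratics, which gives existence and uniqueness. For the stated choices of $\rho$, Lemma~\ref{lem:test} yields
\[
V_\alpha\|q\|_\alpha^2\lesssim\int q^2w_\alpha\,d\mu=\int q\,d\rho\lesssim\|q\|_\alpha\,\eps V_\alpha/h_j .\qedhere
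\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:formula}]
The lower bound is in Proposition~\ref{prop:basic}. Write $\Pi_\alpha(w_\alpha\sigma)=q_\alpha w_\alpha$. By Lemma~\ref{lem:match}, there is $K\ge K_0$, depending only on $\kappa$, such that $\|q_\alpha\|_\alpha\le1/2$ whenever $h_j\ge K\eps$. If $K\eps>1$, we are done, since $\sd\le W_\infty\le1$. Otherwise, let $N$ be the last level with $h_N\ge K\eps$. For $0\le j\le N$, put
\[
v_j=\sum_{\alpha\text{ of level }j}q_\alpha w_\alpha .
\]

We first replace $\nu$ by the measure
\[
\tilde\nu=(1+v_N)\mu=\sum_{\alpha\text{ of level }N}(1+q_\alpha)w_\alpha\mu,
\]
which satisfies $\mu/2\le\tilde\nu\le3\mu/2$. The term indexed by $\alpha$ is nonnegative and has the same mass as $w_\alpha\nu$. Both lie in one interval of length $2h_N$. Hence $\tilde\nu$ is a probability measure, and
\begin{equation}\label{eq:fine}
\sd(\tilde\nu,\nu)\le W_\infty(\tilde\nu,\nu)\le2h_N\le4K\eps .
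\end{equation}

Next, we decompose $v_N$. For $\alpha=(j,a)$ with $j<N$, let
\[
\psi_\alpha=\sum_{\beta\text{ of level }j+1}\Pi_\beta(w_\beta w_\alpha\sigma)\;-\;\Pi_\alpha(w_\alpha\sigma).
\]
By linearity, the $\psi_\alpha$ of level $j$ sum to $v_{j+1}-v_j$, so $v_N=v_0+\sum_\alpha\psi_\alpha$. By construction, $\int q\psi_\alpha\,d\mu=0$ for every quadratic $q$. Only boundedly many $\beta$ contribute, so Lemma~\ref{lem:match} gives
\[
\supp\psi_\alpha\subset[a-2h_j,a+2h_j],\qquad|\psi_\alpha|+h_j|\psi_\alpha'|\lesssim\eps/h_j .
\]

Let $p_0,p_1$ be an orthonormal basis of the affine functions in $L^2(w_\alpha\mu)$. By~\eqref{eq:poly}, $\|p_i\|_\alpha\lesssim V_\alpha^{-1/2}$. Define
\[
b_\alpha(s,t)=w_\alpha(s)\big(p_0(s)p_0(t)+p_1(s)p_1(t)\big)\psi_\alpha(t).
\]
For every affine function $q$,
\begin{equation}\label{eq:reproduce}
\int q(s)b_\alpha(s,t)\,d\mu(s)=q(t)\psi_\alpha(t),\qquad\int q(t)b_\alpha(s,t)\,d\mu(t)=0 .
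\end{equation}
Put $b(s,t)=v_0(t)+\sum_\alpha b_\alpha(s,t)$, and note that $\int v_0\,d\mu=\sigma(J)=0$. Taking $q=1$ in~\eqref{eq:reproduce} shows that
\[
\gamma(s,t)=\mu(s)\mathbf 1_{s=t}+b(s,t)\mu(s)\mu(t)
\]
is a signed coupling of $\mu$ and $\tilde\nu$. Since $\tilde\nu\ge\mu/2$, the norm of $M_\gamma$ is at most $\sqrt2$ times that of the integral operator on $L^2(\mu)$ with kernel $(t-s)b(s,t)$.

The term $(t-s)v_0(t)$ is $O(\eps)$ pointwise on $J\times J$, so it contributes $O(\eps)$. For the rest, let
\[
c_j(s,t)=(t-s)\sum_{\alpha\text{ of level }j}b_\alpha(s,t).
\]
By~\eqref{eq:reproduce}, $c_j$ has $\mu$-integral zero in each variable. It vanishes for $|s-t|>3h_j$. The bounds on $p_i$ and $\psi_\alpha$, together with~\eqref{eq:doubling}, give $|c_j|+h_j|\nabla c_j|\lesssim\eps/V(s,h_j)$ on $J\times J$. By Lemma~\ref{lem:cotlar}, the kernel $\sum_{j<N}c_j$ has operator norm $O(\eps)$.

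Hence $\sT(\mu,\tilde\nu)\lesssim\eps$. Theorem~\ref{thm:main} gives $\sd(\mu,\tilde\nu)\lesssim\eps$, and we conclude by~\eqref{eq:fine} and the triangle inequality.
\end{proof}

\subsection{Failure at the critical exponent}

\begin{example}\label{ex:critical}
On $[0,1]$, let $\mu=2t\,dt$ and $\nu=\mu+\sigma$, where $\sigma=h(\mathbf 1_{[2h,3h]}-\mathbf 1_{[h,2h]})\,dt$ and $h$ is small. Put $\ell=\log(1/h)$ and $z=a+iy$. Since $|\sigma|\le\mu/2$, we have $\Theta\le2\sup|u_\sigma|/(u_\mu/y)$. For $|z|\le\sqrt h$, we have $|u_\sigma|\le\pi h$ and $u_\mu/y\ge\int_{\sqrt h}^1(2t)^{-1}dt=\ell/4$. For $|z|>\sqrt h$, we have $|u_\sigma|=O(h^3/|z|^2)$ because $\sigma$ has mass zero, while $u_\mu/y\ge(1+|z|)^{-2}$. Thus $\Theta(\mu,\nu)=O(h/\ell)$.

Round both measures to a grid of mesh $\eta$, keeping the same names. If $\eta$ is small enough in terms of $h$, then $\Theta+\eta=O(h/\ell)$. For $r(t)=1/(t+h)$, the identity $r(s)^2-r(t)^2=(t-s)\big(r(s)^2r(t)+r(s)r(t)^2\big)$ gives
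\[
\Big|\int r^2d(\mu-\nu)\Big|\le\sT(\mu,\nu)\big(\|r^2\|_{L^2(\mu)}\|r\|_{L^2(\nu)}+\|r\|_{L^2(\mu)}\|r^2\|_{L^2(\nu)}\big).
\]
As $\eta\to0$, the left side tends to $1/12$, and the bracket is $O(\sqrt\ell/h)$. So $\sd/(\Theta+\eta)$ is at least a constant times $\sqrt\ell$, which is unbounded.
\end{example}

\section{Exact Symmetries of Nearby Matrices}\label{sec:exact}

We now return to the Wasserstein distances used in~\cite{YY}, and make no regularity assumption. For orthonormal $f,g$, such as the indicators of two vertices, let
\[
\sB_H(f,g)=\min\{\|H-H'\|:H'\text{ symmetric},\ \mu_f^{H'}=\mu_g^{H'}\}.
\]
By Fact~\ref{fact:GS}, this is the distance from $H$ to a matrix of the same size with an exact orthogonal symmetry $Q$ exchanging $f$ and $g$. Since $\|[H,Q]\|\le2\|H-H'\|$, we have $\sS_H(f,g)\le2\sB_H(f,g)$.

\begin{theorem}\label{thm:exact}
Let the spectrum of $H$ lie in an interval of length $D$. Let $f,g$ be orthonormal, with power spectra $\mu,\nu$. There is an absolute constant $C$ such that, for $1\le p\le2$,
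\[
\sB_H(f,g)\le C\,D^{\frac2{p+2}}\,W_p(\mu,\nu)^{\frac p{p+2}}
\qquad\text{and}\qquad
\sB_H(f,g)\le C\sqrt{D\,\sd(\mu,\nu)} .
\]
Neither exponent can be increased. The first is optimal even as a bound on $\sS_L(e_x,e_{x'})$ for weighted graphs.
\end{theorem}

The proof has two steps. We round the spectrum so that the signatures become close in Hellinger distance, and then correct an alignment of the eigenspaces. We use the normalization
\[
\mathrm{Hel}(\mu,\nu)^2=\sum_\lambda\big(\sqrt{\mu(\lambda)}-\sqrt{\nu(\lambda)}\big)^2 .
\]

\subsection{Rounding and symmetrizing}

\begin{fact}\label{fact:OL}
If $\phi\in C^2(\R)$ satisfies $|\phi|\le1$ and $|\phi''|\le r^{-2}$, then $\|\phi(H_1)-\phi(H_2)\|\le Cr^{-1}\|H_1-H_2\|$ for all symmetric $H_1,H_2$.
\end{fact}

This follows from Peller's operator Bernstein inequality~\cite[(1.4) and \S1.6]{AP16}, which gives the constant $C\omega\|\phi\|_\infty$ when $\hat\phi$ is supported in $[-\omega,\omega]$. One applies it to the part of $\phi$ at frequencies $O(1/r)$ and to the pieces at frequencies $2^k/r$, which have sup norm $O(4^{-k})$.

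\begin{lemma}\label{lem:round}
Let the spectrum of $H$ lie in $[0,1]$, and let $r=1/N$ for an integer $N\ge1$. There is a symmetric $\widetilde H$ with spectrum in $[0,1]$ such that $\|H-\widetilde H\|\le r$ and, for $1\le p\le2$,
\[
\mathrm{Hel}\big(\mu_f^{\widetilde H},\mu_g^{\widetilde H}\big)\le C\min\big\{(W_p(\mu,\nu)/r)^{p/2},\ \sd(\mu,\nu)/r\big\}.
\]
\end{lemma}

\begin{proof}
Divide $[0,1]$ into windows $J_j=[(j-1)r,jr)$ for $1\le j\le N$, the last one closed. Let $E_j$ be the spectral subspace of $H$ for $J_j$, and let $f_j,g_j$ be the components of $f,g$ in $E_j$. Select one of the four open quarters of $J_j$. If $\dim E_j\le3$, select a quarter that contains no eigenvalue.

Let $\omega_j$ be a rescaled copy of a fixed smooth step, equal to $0$ to the left of the selected quarter and to $\pi/2$ to its right. Put $\omega_0=\pi/2$, $\omega_{N+1}=0$, and $\phi_j=\sin\omega_j\cos\omega_{j+1}$ for $0\le j\le N$. On $J_j$, only $\phi_{j-1}=\cos\omega_j$ and $\phi_j=\sin\omega_j$ can be nonzero.

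Let $A_j$ be the restriction of $\sin^2\omega_j(H)$ to $E_j$. We claim that there is an orthogonal projection $R_j$ on $E_j$ whose quadratic form agrees with that of $A_j$ at $f_j$ and at $g_j$. If $\dim E_j\le3$, then $A_j$ is itself a projection. Otherwise, choose a plane $F\subset E_j$ containing $f_j$ and $g_j$, and a second plane $F'\subset E_j$ orthogonal to it. Let $Z$ be the compression of $A_j$ to $F$. Identifying $F'$ with $F$, take
\[
R_j=\begin{pmatrix}Z&\sqrt{Z-Z^2}\\\sqrt{Z-Z^2}&I-Z\end{pmatrix}
\]
on $F\oplus F'$, and zero on the rest of $E_j$.

Define $\widetilde H=(j-1)rI+rR_j$ on $E_j$. There both $H$ and $\widetilde H$ lie between $(j-1)rI$ and $jrI$, so $\|H-\widetilde H\|\le r$. The mass of $\mu_f^{\widetilde H}$ at $jr$ is $\int\phi_j^2\,d\mu$, and similarly for $g$. The squared Hellinger distance is therefore
\[
h^2=\sum_j\big(\|\phi_j\|_{L^2(\mu)}-\|\phi_j\|_{L^2(\nu)}\big)^2 .
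\]
For any nonnegative coupling $\gamma$, the triangle inequality in $L^2(\gamma)$ gives
\[
h^2\le\int\sum_j|\phi_j(s)-\phi_j(t)|^2d\gamma\le C\int\min\Big\{1,\frac{|s-t|^2}{r^2}\Big\}d\gamma\le\frac C{r^p}\int|s-t|^pd\gamma .
\]
This is the first bound. For the second, suppose $\mu=\mu_u^{H_1}$ and $\nu=\mu_u^{H_2}$. Let $\phi=\sum_j\pm\phi_j$, with independent uniform signs. Then $|\phi|\le2$ and $|\phi''|\le Cr^{-2}$, so Fact~\ref{fact:OL} gives
\[
h^2\le\sum_j\|\phi_j(H_1)u-\phi_j(H_2)u\|^2=\mathbb E\|\phi(H_1)u-\phi(H_2)u\|^2\le Cr^{-2}\|H_1-H_2\|^2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:sym}
If the spectrum of $H$ lies in $[0,1]$ and $f,g$ are orthonormal, then $\sB_H(f,g)\le\sqrt2\,\mathrm{Hel}(\mu_f^H,\mu_g^H)$.
\end{lemma}

\begin{proof}
Let $h$ be the Hellinger distance. On each eigenspace, choose a symmetric orthogonal map exchanging the directions of $P_\lambda f$ and $P_\lambda g$, or the identity if either vector vanishes. The direct sum $Q$ commutes with $H$, and $\|Qf-g\|=\|Qg-f\|=h$.

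Let $F=\operatorname{span}(f,g)$, and let $R$ be the map of $F$ that exchanges $f$ and $g$. With respect to $F\oplus F^\perp$, write
\[
Q=\begin{pmatrix}X&Y^T\\Y&Z\end{pmatrix},\qquad Q'=\begin{pmatrix}R&0\\0&\operatorname{sgn}Z\end{pmatrix},
\]
with the convention $\operatorname{sgn}0=1$. Both $\|X-R\|$ and $\|Y\|$ are at most $\sqrt2h$. Since $Z^2=I-YY^T$, we also have $\|Z-\operatorname{sgn}Z\|\le\|I-Z^2\|\le\|Y\|$. Hence $\|Q-Q'\|\le2\sqrt2h$.

The matrix $H'=(H+Q'HQ')/2$ commutes with the symmetric orthogonal matrix $Q'$, which exchanges $f$ and $g$. Finally,
\[
\|H-H'\|=\tfrac12\|[H,Q']\|=\tfrac12\|[H-\tfrac12I,\,Q'-Q]\|\le\sqrt2h .\qedhere
\]
\end{proof}

\subsection{Optimal exponents}

\begin{example}\label{ex:blowup}
Give the edges of a $4$-cycle the alternating weights $(1\pm\lambda)/2$, and replace each vertex by $m^2$ nonadjacent twins, where $m\ge3$. This weighted graph is vertex-transitive, and its signature is
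\[
(1-m^{-2})\,\delta_1+\tfrac1{4m^2}(\delta_0+\delta_{1-\lambda}+\delta_{1+\lambda}+\delta_2).
\]
Take the disjoint union of the graphs with $\lambda=1/2$ and $\lambda=1/2+1/m$. Choose a vertex from each, with signatures $\mu$ and $\nu$. Then $W_p(\mu,\nu)^{p/(p+2)}\le1/m$ for every finite $p$. At $a=1/2$ and $y=1/(10m)$, we have $u_\mu/y\ge25$ and $u_\nu/y\le4+1/4$. The two vertices therefore satisfy $2\sB\ge\sS\ge\sd\ge\Theta\ge1/(10m)$.
\end{example}

\begin{example}\label{ex:three}
For $0<\tau<1/2$, let $H=\diag(-\tau,\tau,1)$, and put
\[
u=\tfrac1{\sqrt2}(1,1,0),\qquad v=\big(\tfrac\tau{\sqrt2},-\tfrac\tau{\sqrt2},\sqrt{1-\tau^2}\big),\qquad f=\tfrac{u+v}{\sqrt2},\qquad g=\tfrac{u-v}{\sqrt2}.
\]
To map $f$ to $g$, rotate the first two coordinates through an angle with sine $2\tau/(1+\tau^2)$ and negate the third. This shows $\sd\le\sS_H(f,g)\le4\tau^2$.

If $\mu_f^{H'}=\mu_g^{H'}$, then $u$ and $v$ lie in orthogonal $H'$-invariant subspaces of $\R^3$, so one of them is an eigenvector of $H'$. Hence $\|H-H'\|$ is at least the standard deviation of $\mu_u^H$ or of $\mu_v^H$. Both are at least $\tau\sqrt{1-\tau^2}$, so $\sB_H(f,g)\ge\tau/2$.
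\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
We may assume that $\mu\ne\nu$ and, after an affine change, that the spectrum lies in $[0,1]$ and $D=1$. Lemmas~\ref{lem:round} and~\ref{lem:sym} give
\[
\sB_H(f,g)\le r+C\min\{(W_p/r)^{p/2},\ \sd/r\}.
\]
Let $\rho$ be either $W_p^{p/(p+2)}$ or $\sqrt\sd$. Then $\rho\le1$, and the choice $r=1/\lceil1/\rho\rceil\in[\rho/2,\rho]$ gives $\sB_H(f,g)\le C\rho$. Optimality follows from Examples~\ref{ex:blowup} and~\ref{ex:three}.
\end{proof}

\section{Applications}\label{sec:app}

\subsection{The Frobenius defect as an electrical energy}

In the Frobenius norm, the transport problem has a closed form for all signatures. Form a network on $\supp\mu\cup\supp\nu$ with conductances
\[
c(s,t)=\frac{\mu(s)\nu(t)+\mu(t)\nu(s)}{(s-t)^2},\qquad s\ne t.
\]
Let $\mathcal L^+$ be the pseudoinverse of its unnormalized Laplacian, and put $\mathcal E=\langle\mu-\nu,\mathcal L^+(\mu-\nu)\rangle$.

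\begin{proposition}
If $\mu=\mu_f^H$ and $\nu=\mu_g^H$, then
\[
\sqrt{\mathcal E}\le\min\{\|[H,U]\|_F:U\text{ orthogonal},\ Uf=g\}\le\frac\pi{\sqrt2}\sqrt{\mathcal E}.
\]
\end{proposition}

\begin{proof}
The proof of $\sT\le\sd\le\sS$ in Proposition~\ref{prop:basic} also applies to the Frobenius norm. By Lemma~\ref{lem:flow}, it remains to show that $\min_\gamma\|M_\gamma\|_F^2=\mathcal E$.

Extend $\gamma$ by zero. Its off-diagonal entries can be completed to a signed coupling exactly when $\sum_{t\ne s}(\gamma(s,t)-\gamma(t,s))=\mu(s)-\nu(s)$ for every $s$. They thus form a flow with divergence $\mu-\nu$, and $\|M_\gamma\|_F^2$ is its energy when the ordered pair $(s,t)$ has conductance $\mu(s)\nu(t)/(s-t)^2$. Parallel conductances add, so Thomson's principle gives the minimum $\mathcal E$.
\end{proof}

\subsection{Vertices with equal return probabilities}

The probability that the random walk returns to $x$ at step $k$ is $\langle e_x,(I-L)^ke_x\rangle$. Agreement of these numbers up to $k=2r$ is known to give $W_1=O(1/r)$~\cite{KV}. Theorem~\ref{thm:exact} would turn this into a defect $O(r^{-1/3})$. A signed coupling gives the correct order.

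\begin{proposition}
If two vertices $x,x'$ of a weighted graph have the same return probabilities at steps $1,\dots,2r$, then $\sS_L(e_x,e_{x'})\le\pi/(2r)$. The order $1/r$ is optimal.
\end{proposition}

\begin{proof}
The signatures $\mu,\nu$ have the same moments up to order $2r$. If either has at most $r$ atoms, these moments determine it, and $\mu=\nu$. Otherwise, they share orthonormal polynomials $p_0,\dots,p_r$ and an $(r+1)\times(r+1)$ Jacobi matrix $X$, with off-diagonal entries $a_1,\dots,a_r$. Since both measures lie in $[0,2]$, we have $\|X-I\|\le1$. The Fej\'er mean
\[
\gamma(s,t)=\mu(s)\nu(t)\,\frac1r\sum_{m=1}^r\sum_{k<m}p_k(s)p_k(t)
\]
is a signed coupling. By the Christoffel--Darboux formula,
\[
M_\gamma(s,t)=\frac{\sqrt{\mu(s)\nu(t)}}r\sum_{m=1}^ra_m\big(p_{m-1}(s)p_m(t)-p_m(s)p_{m-1}(t)\big).
\]
So $\|M_\gamma\|=\|Z\|/r$, where $Z$ is the skew-symmetric tridiagonal matrix with $Z_{m,m-1}=a_m$. With $\Omega=\diag(i^k)$, we have $2iZ=\Omega(X-I)\Omega^*-\Omega^*(X-I)\Omega$. Thus $\|Z\|\le1$, and Theorem~\ref{thm:main} gives the bound.

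For optimality, let $r$ be even and $m=2r+2$. In the disjoint union of cycles of lengths $m$ and $2m$, choose a vertex from each, with signatures $\mu$ and $\nu$. Their return probabilities agree up to step $m-1$. We have $\nu(1)=1/m$, while
\[
\int(t-1)^{-2}d\mu=\frac1m\sum_{j=0}^{m-1}\sec^2\frac{2\pi j}m=\frac m2 .
\]
Taking $a=1$ and $y=1/m$ in~\eqref{eq:theta} gives $\sS\ge\Theta\ge(\log2)/m$.
\end{proof}

\section{Conclusion and Future Work}

Two power spectrum signatures determine, up to a factor $\pi/2$, how nearly their vertices are related by an orthogonal symmetry. The resulting distance can be estimated by convex optimization in general, and from diagonal resolvent entries in the regular case. The distances $W_1$ and $W_2$ control it at optimal H\"older rates, which gives a dimension-free meaning to the statement that two vertices lie in the same tight cluster.

These results concern pairs, and a whole cluster cannot always be symmetrized at once. In the disjoint union of the cliques $K_m$ and $K_{2m}$, all signatures are within $O(m^{-1/2})$ in $W_2$. A matrix within $o(1)$ of $L$ has a rank-two spectral projection that almost fixes the normalized indicator of $K_m$. Its diagonal entries on $K_m$ sum to at least $1-o(1)$, whereas equal signatures would force the sum $2/3$. It would be useful to find conditions that exclude such low-rank obstructions.

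Two further questions remain open. We have no explicit formula for $\sd$ without regularity, and Example~\ref{ex:critical} shows that one would need more than $\Theta$. Also, the nearby matrix in Theorem~\ref{thm:exact} is symmetric but need not be a graph Laplacian, and we do not know the optimal rate under that constraint.

\appendix

\section{Harmonic Analysis Lemmas}\label{app}

We keep the notation and assumptions of Section~\ref{subsec:multi}.

\begin{lemma}\label{lem:test}
Let $a\in J$ and $h\ge\eps$. If $\phi$ is smooth and supported in $[a-h,a+h]$, with $|\phi|\le1$ and $|\phi''|\le h^{-2}$, then $|\int\phi\,d\sigma|\lesssim\eps V(a,h)/h$.
\end{lemma}

\begin{proof}
Fix a smooth $\chi$ equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Put $F(b,y)=y\chi(y/h)\phi(b)$. Then $F(b,0)=0$ and $\partial_yF(b,0)=\phi(b)$. The Laplacian $\Delta F$ is supported in $[a-h,a+h]\times[0,h]$, where $|\Delta F|\lesssim y/h^2$. Since $k_{b,y}(t)/\pi$ is the Poisson kernel of the upper half-plane, Green's formula gives
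\[
\pi\phi(t)=-\iint_{y>0}k_{b,y}(t)\,\Delta F(b,y)\,db\,dy .
\]
The inequality $|u-v|\le(u+v)|\log(u/v)|$ shows that $y|u_\sigma|\le\eps\,u_{\mu+\nu}$. Integrating the last display against $\sigma$, we obtain
\[
\Big|\int\phi\,d\sigma\Big|\lesssim\frac\eps{h^2}\int_0^h\int_{a-h}^{a+h}u_{\mu+\nu}(b,y)\,db\,dy .
\]
For $y\le h$, the integral $\int_{a-h}^{a+h}k_{b,y}(t)\,db$ is at most $\pi$, and is at most $8h^2/(t-a)^2$ when $|t-a|>2h$. It is therefore $\lesssim h\,k_{a,h}(t)$ for every $t$. This gives $|\int\phi\,d\sigma|\lesssim\eps\,u_{\mu+\nu}(a,h)$. Since $h\ge\Theta$, we have $u_\nu(a,h)\le e\,u_\mu(a,h)$, and~\eqref{eq:reg} completes the proof.
\end{proof}

\begin{lemma}\label{lem:cotlar}
Let $h_N\ge\eps$. For $0\le j<N$, let $c_j$ be a smooth kernel on $J\times J$ that has $\mu$-integral zero in each variable, vanishes for $|s-t|>3h_j$, and satisfies
\[
|c_j(s,t)|+h_j|\nabla c_j(s,t)|\lesssim\eps/V(s,h_j).
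\]
Then the corresponding operators $T_j$ on $L^2(\mu)$ satisfy $\|\sum_jT_j\|\lesssim\eps$.
\end{lemma}

\begin{proof}
By~\eqref{eq:doubling}, the hypotheses are symmetric in $s$ and $t$, and $\int|c_j|\,d\mu\lesssim\eps$ in either variable. For $l\ge j$, the kernel of $T_jT_l^*$ is
\[
\int c_j(s,u)c_l(t,u)\,d\mu(u)=\int\big(c_j(s,u)-c_j(s,t)\big)c_l(t,u)\,d\mu(u).
\]
The left side vanishes for $|s-t|>6h_j$. The right side has absolute value $\lesssim\eps^22^{j-l}/V(s,h_j)$. Schur's test and~\eqref{eq:doubling} give $\|T_jT_l^*\|\lesssim\eps^22^{j-l}$. Taking adjoints and exchanging the variables, we conclude that $\|T_jT_l^*\|$ and $\|T_j^*T_l\|$ are $\lesssim\eps^22^{-|j-l|}$ for all $j,l$.

The Cotlar--Stein lemma~\cite[Chapter VII, \S2]{Stein} states that if both norms are at most $\omega(j-l)^2$, then $\|\sum_jT_j\|\le\sum_{m\in\mathbb Z}\omega(m)$. Here this sum is $\lesssim\eps$.
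\end{proof}

\end{document}
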